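\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lgg}{\underline{g}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\Lip}{\operatorname{Lip}}

\title{A Short Proof of the Energy Estimate for $\eps$-Graphs\\ with a Connectivity Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Yang, Lee, Calder and Hao that the Dirichlet energy of an $\eps$-graph with connectivity density $g$ is within $\mathcal O(\eps)$ of a continuum diffusion energy. The proof traps the kernel of the graph between two radial kernels whose second moments are known exactly. It uses no optimal paths, no curvature bound for the boundary, and no smoothness of the kernel. The estimate holds on Lipschitz domains for every $\eps>0$. For every Lipschitz $g$, the term that measures the variation of $g$ tends to a weighted $W^{1,1}$-seminorm as $\eps\to0$. We also recover the explicit constant of the original theorem, with two corrections that we show to be necessary.
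\end{abstract}

\section{Introduction}

The spread of proteins through the brain is modeled both on networks of brain regions and by diffusion equations. Yang, Lee, Calder and Hao \cite{YLCH} connected these descriptions through a random geometric graph. Its edge weights depend on a shortest-path distance $d_g$, in which length is weighted by a connectivity density $g$. Their main theorem says that, when the vertices are sampled from a density $\rho$, the graph Dirichlet energy approximates $\int\rho^2g^{-d-2}|\nabla u|^2$ to order $\eps$. The gradient of $g$ enters their bound only through an average over the domain, so the bound remains useful when $g$ is steep on a small set.

In this paper we give a simpler proof of that theorem, under weaker hypotheses. We prove both of its parts: the passage from the graph energy to a nonlocal energy (Theorem~\ref{thm:discrete}), and the passage from the nonlocal energy to the local one (Theorem~\ref{thm:local} and Corollary~\ref{cor:original}). The constant printed in \cite[Theorem 3.2]{YLCH} needs two corrections. Its parameter $\alpha$ must bound $\rho$ as well as $\Lip(\rho)$, and one term lacks a power of $\inf g$. Neither affects the rate or the dependence on $\nabla g$, and Appendix~\ref{app:constant} shows that the statement is false if either is omitted.

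For Euclidean edge weights, comparing graph and continuum energies through a nonlocal energy is standard \cite{Calder,GGHS}. Graph Laplacians have also been studied for Fermat distances on smooth manifolds \cite{GLMM} and for more general metrics \cite{XS}. For a Lipschitz conformal factor on a set of positive reach, Taupin \cite[Proposition 3.3]{Taupin} approximates the weighted distance by the weighted length of a segment, with an error controlled by the global Lipschitz constant. The only proof of the averaged energy bound known to us is that of \cite{YLCH}. It rests on an expansion $d_g(x,y)=g(x)|x-y|+\mathcal O(\eps^2)$, valid up to the boundary. That expansion is derived from a bound on the intrinsic distance of a $C^{1,1}$ domain \cite[Proposition 5.1]{BCR}, the Hopf--Rinow theorem, a lemma confining optimal paths, and a lemma on the variation of $g$ along intrinsic geodesics. It is then inserted into the kernel, which for this purpose must be Lipschitz.

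Our proof replaces this whole chain by one comparison (Proposition~\ref{prop:kernel}). Every path from $x$ to $y$ travels a length of at least $|x-y|$ before it leaves the closed ball of radius $|x-y|$ about $x$. This bounds $d_g$ from below by the nearby values of $g$, wherever the path goes afterwards. The segment gives the matching upper bound away from the boundary, and near the boundary no upper bound is needed. Since the kernel is monotone, it lies between two radial kernels, which we integrate exactly.

The ingredients are elementary and have precedents. We keep the two-step scheme, the Taylor expansion of $u$, the moment identity and the removal of a boundary layer from \cite{Calder,YLCH}. A two-sided bound for $d_g$ by local extrema of $g$ appears in \cite[Appendix A]{YLCH}, on a larger ball, as a consequence of the confinement lemma. Stopping a path at a sphere is the textbook way to compare Riemannian and Euclidean distances \cite[Chapter 13]{Lee}. Kreuml and Mordhorst \cite[Section 3]{KM}, among others, pass such a comparison through a monotone kernel, in their case to identify limits of nonlocal energies on smooth manifolds. The concentration argument is Hoeffding's \cite{Hoeffding} and is included for completeness. The simplification lies in the nonlocal-to-local step.

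\section{Weighted Graph Model}

\subsection{$\eps$-Graph and Weighted Distance}

Let $\Omega\subset\R^d$ be the closure of a bounded connected open set with Lipschitz boundary. The vertices $x_1,\dots,x_n$ are independent samples from a probability density $\rho$ on $\Omega$ with $\bar\rho:=\sup\rho<\infty$. The kernel profile $\eta:[0,\infty)\to[0,\infty)$ is nonincreasing, vanishes on $[1,\infty)$, and satisfies
\[
\sigma_\eta:=\int_{\R^d}\eta(|w|)\,w_1^2\D w>0.
\]

\begin{definition}
For a Borel function $g:\Omega\to(0,\infty)$ and $x,y\in\Omega$, set
\[
d_g(x,y):=\inf\Bigl\{\int_0^1 g(\gamma(t))\,|\gamma'(t)|\D t\ :\ \gamma\in C^1([0,1];\Omega),\ \gamma(0)=x,\ \gamma(1)=y\Bigr\}.
\]
\end{definition}

For $\eps>0$, the normalized edge weight and the graph Dirichlet energy are
\[
K(x,y):=\frac{1}{\sigma_\eta\eps^{d+2}}\,\eta\Bigl(\frac{d_g(x,y)}{\eps}\Bigr),
\qquad
E_n[u]:=\frac1{n^2}\sum_{i,j=1}^nK(x_i,x_j)\bigl(u(x_i)-u(x_j)\bigr)^2 .
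\]

\subsection{Preliminaries}

We record the assumption on $g$, two elementary facts, and the kernel comparison.

\begin{assumption}\label{ass:g}
The connectivity density $g$ is Borel, with $\lgg:=\inf_\Omega g>0$ and $\bar g:=\sup_\Omega g<\infty$.
\end{assumption}

Throughout, $B_r(x)$ is the open Euclidean ball, and
\[
r:=\frac{\eps}{\lgg},\qquad
S_r:=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)<r\},\qquad
a(x):=\inf_{\Omega\cap B_r(x)}g,\qquad
b(x):=\sup_{\Omega\cap B_r(x)}g .
\]
Thus $B_r(x)\subset\Omega$ for $x\in\Omega\setminus S_r$. All integrands below are measurable. Indeed, $a$ and $b$ are semicontinuous, and $d_g$ is continuous on the interior of $\Omega\times\Omega$ by the triangle inequality and the bound $d_g(x,y)\le\bar g|x-y|$ along segments in $\Omega$.

First, there is a constant $C_\Omega$, depending only on $\Omega$, such that
\begin{equation}\label{eq:layer}
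|S_r|\le C_\Omega\,r\qquad\text{for all }r>0 .
\end{equation}
For $r\le1$, the finitely many Lipschitz graphs that make up $\partial\Omega$ are covered by $\mathcal O(r^{1-d})$ balls of radius $r$, and the doubled balls cover $S_r$. For $r>1$, use $|S_r|\le|\Omega|$. This is our only use of boundary regularity.

Second, for $s>0$ consider the radial kernel
\[
K_s(h):=\frac{1}{\sigma_\eta\eps^{d+2}}\,\eta\Bigl(\frac{s|h|}{\eps}\Bigr).
\]
By symmetry, $\int\eta(|w|)w_iw_j\D w=\sigma_\eta\delta_{ij}$. The substitution $w=sh/\eps$ therefore gives, for all $p\in\R^d$,
\begin{equation}\label{eq:moment}
\int_{\R^d}K_s(h)\,(p\cdot h)^2\D h=\frac{|p|^2}{s^{d+2}} .
\end{equation}

\begin{proposition}\label{prop:kernel}
Suppose that Assumption~\ref{ass:g} holds, and let $x,y\in\Omega$. Then
\begin{align}
K(x,y)&\le K_{a(x)}(y-x),\label{eq:upper}\\
K(x,y)&\ge K_{b(x)}(y-x)\qquad\text{if }x\notin S_r.\label{eq:lower}
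\end{align}
All three kernels vanish when $|y-x|\ge r$.
\end{proposition}

The proof takes a few lines and is given in Appendix~\ref{app:kernel}. Combining \eqref{eq:upper} with \eqref{eq:moment}, summed over an orthonormal basis of vectors $p$, we obtain
\begin{equation}\label{eq:mass}
\int_\Omega K(x,y)\,|y-x|^2\D y\le\frac{d}{\lgg^{d+2}}\qquad\text{for all }x\in\Omega .
\end{equation}

\section{Energy Estimates}

\subsection{From the discrete energy to the nonlocal energy}

Let $u$ be Lipschitz on $\Omega$, and write $L:=\Lip(u)$. The nonlocal energy and its density are
\[
I_\eps[u]:=\int_\Omega e_\eps(x)\rho(x)\D x,
\qquad
e_\eps(x):=\int_\Omega K(x,y)\bigl(u(y)-u(x)\bigr)^2\rho(y)\D y .
\]
By \eqref{eq:mass},
\begin{equation}\label{eq:A}
0\le e_\eps\le A:=\frac{d\,\bar\rho\,L^2}{\lgg^{d+2}},
\qquad\text{and hence}\qquad 0\le I_\eps[u]\le A .
\end{equation}
The following is \cite[Theorem 3.1]{YLCH}, with explicit constants.

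\begin{theorem}\label{thm:discrete}
Suppose that Assumption~\ref{ass:g} holds and $u$ is Lipschitz. For all $\eps>0$ and $0<\delta\le1$, the bound
\[
\bigl|E_n[u]-I_\eps[u]\bigr|\le\frac{d\,\bar\rho}{\lgg^{d+2}}\,L^2\Bigl(\delta+\frac1n\Bigr)
\]
holds with probability at least $1-2\exp(-cn\eps^d\delta^2)$, where $c=d\bar\rho\,\sigma_\eta/\bigl(12\,\eta(0)\lgg^{d}\bigr)$.
\end{theorem}

Up to the factor $1-1/n$, the energy $E_n[u]$ is a U-statistic with mean $I_\eps[u]$. Appendix~\ref{app:discrete} proves the required concentration directly from \eqref{eq:A}.

\subsection{From the nonlocal energy to the local energy}

The local energy and its density are
\[
I[u]:=\int_\Omega e_0(x)\rho(x)\D x,
\qquad
e_0(x):=\rho(x)\,\frac{|\nabla u(x)|^2}{g(x)^{d+2}} .
\]
We measure the variation of $g$ by its averaged oscillation at scale $r=\eps/\lgg$,
\[
\Theta_r(g):=\frac1{2r}\int_{\Omega\setminus S_r}\bigl(b(x)-a(x)\bigr)\rho(x)\D x .
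\]
Functionals of this kind are known as finite-scale versions of the total variation; see \cite{CDNV}.

\begin{theorem}\label{thm:local}
Suppose that Assumption~\ref{ass:g} holds and $\rho$ is Lipschitz, and set $\alpha:=\max\{\bar\rho,\Lip(\rho)\}$. Let $u\in C^{1,1}(\Omega)$ and $\beta:=\|u\|_{C^{1,1}(\Omega)}$, so that $\Lip(\nabla u)\le\beta$. Then, for every $\eps>0$,
\begin{equation}\label{eq:main}
\bigl|I_\eps[u]-I[u]\bigr|\le C_*\,\eps,
\qquad
C_*:=\frac{C\alpha^2(\beta L+L^2)}{\lgg^{d+3}}+\frac{2(d+2)\,\alpha L^2}{\lgg^{d+4}}\,\Theta_r(g),
\end{equation}
where $C=d\,(|\Omega|+C_\Omega)$ depends only on $\Omega$.
\end{theorem}

\begin{proof}
Fix $x\in\Omega\setminus S_r$. Write $p=\nabla u(x)$ and $h=y-x$, and set
\[
Q(x):=\int_\Omega K(x,y)\,(p\cdot h)^2\D y .
\]
Since $B_r(x)\subset\Omega$, Proposition~\ref{prop:kernel} and \eqref{eq:moment} give
\[
\frac{|p|^2}{b(x)^{d+2}}\le Q(x)\le\frac{|p|^2}{a(x)^{d+2}} .
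\]
The number $|p|^2/g(x)^{d+2}$ lies in the same interval. As $|p|\le L$, the mean value theorem for $s\mapsto s^{-d-2}$ yields
\begin{equation}\label{eq:step1}
\bigl|\rho(x)Q(x)-e_0(x)\bigr|\le\frac{(d+2)\,\alpha L^2}{\lgg^{d+3}}\bigl(b(x)-a(x)\bigr).
\end{equation}

For $|h|<r$ we have $|u(y)-u(x)-p\cdot h|\le\frac12\beta|h|^2$ and $|u(y)-u(x)+p\cdot h|\le2L|h|$. Together with $|\rho(y)-\rho(x)|\le\alpha|h|$ and $\rho\le\alpha$, these imply
\[
\bigl|(u(y)-u(x))^2\rho(y)-(p\cdot h)^2\rho(x)\bigr|\le\alpha(\beta L+L^2)\,r\,|h|^2 .
\]
We integrate against $K(x,y)\D y$, which vanishes for $|h|\ge r$, and use \eqref{eq:mass}:
\begin{equation}\label{eq:step2}
\bigl|e_\eps(x)-\rho(x)Q(x)\bigr|\le\frac{d\,\alpha(\beta L+L^2)}{\lgg^{d+2}}\,r .
\end{equation}

On the layer $S_r$, both $e_\eps$ and $e_0$ take values in $[0,A]$. By \eqref{eq:layer},
\begin{equation}\label{eq:step3}
\int_{S_r}|e_\eps-e_0|\,\rho\D x\le A\,\alpha\,C_\Omega\,r\le\frac{d\,C_\Omega\,\alpha^2L^2}{\lgg^{d+2}}\,r .
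\end{equation}
Now integrate \eqref{eq:step1} and \eqref{eq:step2} against $\rho$ over $\Omega\setminus S_r$, and add \eqref{eq:step3}. Since $\int_\Omega\rho\le\alpha|\Omega|$ and $r=\eps/\lgg$, this gives \eqref{eq:main}.
\end{proof}

Taking $\delta=\eps$ in Theorem~\ref{thm:discrete}, we conclude that for $1/n\le\eps\le1$,
\[
\bigl|E_n[u]-I[u]\bigr|\le(2A+C_*)\,\eps
\quad\text{with probability at least }1-2\exp(-cn\eps^{d+2}).
\]

Under the additional hypotheses made in \cite{YLCH}, our constant can be put in the form used there. We identify $g\in W^{1,\infty}(\Omega)$ with its continuous representative, and suprema of $|\nabla g|$ are essential suprema. We write $V_d(1)$ for the volume of the unit ball.

\begin{corollary}\label{cor:original}
In Theorem~\ref{thm:local}, suppose also that $g\in W^{1,\infty}(\Omega)$ and that $\eta$ is Lipschitz with constant $\mu$. Then
\begin{equation}\label{eq:ours}
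C_*\le\frac{C\alpha^2(\beta L+L^2)}{\lgg^{d+3}}
+\frac{\alpha L^2\mu V_d(1)}{\sigma_\eta\,\lgg^{d+4}}\cdot\frac12\int_\Omega\ \sup_{\Omega\cap B_{\eps/\lgg}(x)}|\nabla g|\ \rho(x)\D x .
\end{equation}
\end{corollary}

\begin{proof}
For $x\notin S_r$, the ball $B_r(x)$ is a convex subset of $\Omega$, so $b(x)-a(x)\le2r\sup_{B_r(x)}|\nabla g|$. Hence $\Theta_r(g)$ is at most the integral in \eqref{eq:ours}. Next, $\eta(1)=0$ gives $\eta(t)\le\mu(1-t)$ on $[0,1]$. In polar coordinates,
\[
\sigma_\eta=V_d(1)\int_0^1\eta(t)\,t^{d+1}\D t\le\frac{\mu V_d(1)}{(d+2)(d+3)} .
\]
Since $d+3\ge4$, it follows that $2(d+2)\le\mu V_d(1)/(2\sigma_\eta)$.
\end{proof}

For comparison, \cite[Theorem 3.2]{YLCH} assumes a $C^{1,1}$ boundary and $\eps<\lgg\min\{r_\Omega/(2\lambda),1/(\lambda B)\}$, where $\lambda=1+\bar g/\lgg\ge2$ and $B,r_\Omega$ depend on $\Omega$. The constant printed there is
\begin{equation}\label{eq:printed}
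\begin{split}
&C'\alpha^2\Bigl(\beta L+\Bigl(1+\frac1{\lgg^{d+3}}\Bigr)L^2\Bigr)\\
&\qquad+\frac{\alpha L^2\mu V_d(1)}{\sigma_\eta\,\lgg^{d+4}}
\Bigl[6\lambda\int_\Omega\ \sup_{\Omega\cap B_{4\lambda\eps/\lgg}(x)}|\nabla g|\ \rho(x)\D x+B\bar g\Bigr],
\end{split}
\end{equation}
with $C'=C'(\Omega,\sigma_\eta)$ and $\alpha=\Lip(\rho)$. The two corrections are as follows.
\begin{enumerate}
\item[(i)] The number $\alpha$ must also bound $\rho$. The proof in \cite{YLCH} already uses it in this way.
\item[(ii)] The term $\beta L$ must carry the same factor $1+\lgg^{-d-3}$ as the term $L^2$. When $\lgg\ge1$, or when $C'$ is allowed to depend on $\lgg$, this factor is absorbed in $C'$.
\end{enumerate}
With these corrections and $C'=C$, the right side of \eqref{eq:ours} is at most \eqref{eq:printed}, term by term. This proves the theorem of \cite{YLCH}. In addition, $6\lambda$ is replaced by $\frac12$, the ball is smaller by the factor $4\lambda$, and the term $B\bar g$ and the restriction on $\eps$ disappear.

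It remains to identify the prefactor as $\eps\to0$. The corresponding statement in \cite[Proposition 3.3]{YLCH} assumes that $|\nabla g|$ is continuous almost everywhere. For $\Theta_r(g)$ this assumption is unnecessary.

\begin{proposition}\label{prop:W11}
For every $g\in W^{1,\infty}(\Omega)$,
\[
\lim_{r\to0}\Theta_r(g)=\int_\Omega|\nabla g(x)|\,\rho(x)\D x .
\]
\end{proposition}

\begin{proof}
By Rademacher's theorem, almost every $x\in\Omega$ is an interior point at which $g$ is differentiable. At such a point, $x\notin S_r$ for small $r$, and $b(x)-a(x)=2r|\nabla g(x)|+o(r)$. On $\Omega\setminus S_r$ we also have $0\le(b-a)/(2r)\le\|\nabla g\|_{L^\infty}$. The claim follows by dominated convergence.
\end{proof}

\section{Conclusion}

The $\mathcal O(\eps)$ estimate of \cite{YLCH} between the nonlocal and local energies follows from a comparison with two radial kernels, one Taylor expansion, and the volume of a boundary layer. Because the argument differentiates neither $\eta$ nor $g$, it also covers indicator kernels and densities with jumps. For example, if $g$ is locally constant away from finitely many compact Lipschitz hypersurfaces, then $b-a$ vanishes on $\Omega\setminus S_r$ outside a set of volume $\mathcal O(r)$. In that case $\Theta_r(g)$ stays bounded and the rate is still $\mathcal O(\eps)$. As in \cite{YLCH}, the estimates concern the energy of a fixed function. Convergence of minimizers is a separate question, which we have not addressed.

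\appendix

\section{Proof of Proposition~\ref{prop:kernel}}\label{app:kernel}

\begin{proof}
Put $\ell=|y-x|$. Each of $d_g(x,y)$, $a(x)\ell$ and $b(x)\ell$ is at least $\lgg\ell$. If $\ell\ge r$, they are all at least $\eps$, and the three kernels vanish.

Suppose $\ell<r$. Follow any admissible path from $x$ to $y$ until its Euclidean distance from $x$ first equals $\ell$. This initial arc lies in $\Omega\cap B_r(x)$ and has length at least $\ell$. Hence $d_g(x,y)\ge a(x)\ell$. If $x\notin S_r$, the segment from $x$ to $y$ lies in $B_r(x)\subset\Omega$, and hence $d_g(x,y)\le b(x)\ell$. Since $\eta$ is nonincreasing, \eqref{eq:upper} and \eqref{eq:lower} follow.
\end{proof}

\section{Proof of Theorem~\ref{thm:discrete}}\label{app:discrete}

\begin{proof}
If $n=1$ or $L=0$, then $E_n[u]=0$ and \eqref{eq:A} gives the claim. Otherwise, let $f(x,y)=K(x,y)(u(x)-u(y))^2$, and abbreviate $I_\eps=I_\eps[u]$. Since $K$ vanishes for $|x-y|\ge r$,
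\[
0\le f\le M:=\frac{\eta(0)L^2}{\sigma_\eta\,\lgg^2\eps^d},
\qquad
\mathbb E f(x_1,x_2)=I_\eps\le A .
\]
For $|t|\le1$, the inequalities $e^z\le1+z+z^2$ on $[-1,1]$ and $f^2\le Mf$ give
\begin{equation}\label{eq:mgf}
\mathbb E\exp\Bigl(\frac{t f(x_1,x_2)}{M}\Bigr)\le1+\frac{tI_\eps+t^2A}{M}\le\exp\Bigl(\frac{tI_\eps+t^2A}{M}\Bigr).
\end{equation}
Let $m=\lfloor n/2\rfloor\ge n/3$. Following \cite{Hoeffding}, we average over all permutations $\pi$ of $\{1,\dots,n\}$:
\[
U:=\frac1{n(n-1)}\sum_{i\ne j}f(x_i,x_j)=\frac1{n!}\sum_\pi\frac1m\sum_{k=1}^mf\bigl(x_{\pi(2k-1)},x_{\pi(2k)}\bigr).
\]
For each $\pi$, the $m$ terms of the inner sum are independent. By convexity of the exponential and \eqref{eq:mgf},
\[
\mathbb E\exp\Bigl(\frac{tm\,(U-I_\eps)}{M}\Bigr)\le\exp\Bigl(\frac{mt^2A}{M}\Bigr).
\]
Markov's inequality with $t=\pm\delta/2$ now yields
\[
\mathbb P\bigl(|U-I_\eps|\ge\delta A\bigr)\le2\exp\Bigl(-\frac{m\delta^2A}{4M}\Bigr)\le2\exp(-cn\eps^d\delta^2).
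\]
Finally, $E_n[u]=(1-1/n)U$, so $|E_n[u]-I_\eps|\le|U-I_\eps|+A/n$.
\end{proof}

\section{Necessity of the Two Corrections}\label{app:constant}

This appendix is not used in the proofs above. Let $\Omega$ be the closed unit ball, and take $\rho\equiv1/|\Omega|$, $\eta(s)=\max\{1-s,0\}$, $g\equiv t>0$ and $\eps=tr$. Then $\lambda=2$, and the hypotheses of \cite[Theorem 3.2]{YLCH} hold for all $t>0$ and all $r$ below a threshold $r_0$ that depends only on $\Omega$. Since $d_g(x,y)=t|x-y|$,
\[
I_\eps[u]=t^{-d-2}J_r[u],\qquad I[u]=t^{-d-2}J[u],
\]
where $J_r$ and $J$ are the nonlocal and local energies for $g\equiv1$ and $\eps=r$.

Let $u_k(x)=k^{-1}\sin(k\,v\cdot x)$ for a fixed unit vector $v$. Then $\Lip(u_k)\le1$ and $u_k\to0$ uniformly. For fixed $r$, as $k\to\infty$,
\begin{equation}\label{eq:example}
J_r[u_k]\to0,\qquad
J[u_k]=\frac1{|\Omega|^2}\int_\Omega\cos^2(k\,v\cdot x)\D x\to\frac1{2|\Omega|}.
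\end{equation}

Without correction (i), we have $\alpha=\Lip(\rho)=0$, so \eqref{eq:printed} vanishes whether or not (ii) is made. The estimate would then give $J_r[u_k]=J[u_k]$ for every $k$, contrary to \eqref{eq:example}.

Now make correction (i), so that $\alpha=1/|\Omega|$, but omit (ii). Multiply the asserted estimate by $t^{d+2}$ and let $t\to0$ with $r$ and $k$ fixed. The term containing $\beta$ carries the factor $t^{d+3}$ and disappears, leaving
\[
\bigl|J_r[u_k]-J[u_k]\bigr|\le C''r,\qquad C'':=C'\alpha^2+\frac{\alpha\mu V_d(1)B}{\sigma_\eta}.
\]
The constant $C''$ is independent of $k$ and $r$. By \eqref{eq:example}, $1/(2|\Omega|)\le C''r$ for all $0<r<r_0$, which is impossible. The same argument excludes any coefficient of $\alpha^2\beta L$ that is $o(\lgg^{-d-3})$ as $\lgg\to0$. The power of $\lgg$ attached to this term in \eqref{eq:main} is therefore sharp.

\end{document}
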